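# On Signed Network Games without Cohesiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary-action game on a signed network with a structurally balanced core and an undirected periphery is known to have a pure Nash equilibrium if the core is cohesive. We ask what remains true without cohesiveness. When all links meeting the periphery are symmetric, the answer depends on one number $\kappa\in[0,1]$: the largest relative difference between the forward and backward weight products along a simple path of the core. For every external field, there is a pure action profile in which every core player plays an exact best response and no peripheral player can gain more than $2\kappa$ times the weight of her links to the core. For every core, $\kappa$ is the best constant valid for all such peripheries and all intensities of the pairwise interactions in the core.

Reachability by best responses, required in the same uniform sense, behaves differently. For a core without one-way links, the best constant is still $\kappa$ if every cycle has equal weight products in its two directions. It jumps to $1$ if some cycle of length at least five does not, however small $\kappa$ is.

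## I. Introduction

Network games that mix coordination and anti-coordination may have no pure Nash equilibrium. Two classical structures prevent this. On an undirected network the game has a potential [2]. On a structurally balanced network [3], directed or not, it becomes super-modular [4] after some players' actions are relabeled.

Vanelli, Arditti, Como, and Fagnani [1] study networks made of two such parts, a structurally balanced core $\mathcal R$ and a periphery $\mathcal S$. They prove that an equilibrium exists if the periphery is undirected or structurally balanced and the core is cohesive, in a sense derived from [5]. The sufficient conditions in [6] and, more recently, [7] for interacting coordinating and anti-coordinating players are of the same kind. Cohesiveness lets the core keep one configuration whatever the periphery does, so it removes the feedback between the two parts.

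In this paper, we ask how far from equilibrium that feedback can force the game to be. We concentrate on the case in which all links meeting the periphery are symmetric. Each part then has an equilibrium for every configuration of the other, and the only obstacle is the asymmetry of the weights inside the core. One might expect a cycle of the core that is stronger in one direction to amplify this obstacle without limit. We show that it does so for best response paths, but that only simple paths matter for existence.

Let $\kappa$ be the path asymmetry of the core (Definition 2). Theorem 1 gives a profile in which the core is exactly at equilibrium, and each peripheral player is at equilibrium up to a tolerance $\kappa$ relative to the weight of her links to the core. The theorem also covers asymmetric links outside the core, at an explicit additional cost. Theorem 2 shows that $\kappa$ is optimal for every core, among bounds that depend only on the ratios between opposite core weights. Corollaries 1 and 2 give exact equilibria, without cohesiveness, when the tolerances are small and the peripheral data are integer or the peripheral field is random. Theorem 3 treats reachability. Table I summarizes the thresholds.

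**Table I.** Least tolerance valid for all extensions of a structurally balanced core (Definition 3) and all external fields.

| Assumption on the core | Property | Least tolerance | Result |
|---|---|---|---|
| None | Existence | $\kappa$ | Theorem 2 |
| $\kappa<1$, all cycles reversible | Global reachability | $\kappa$ | Theorem 3(i) |
| $\kappa<1$, an irreversible cycle of length $\ge5$ | Global reachability | $1$ | Theorem 3(ii) |

The usual way to obtain approximate equilibria in asymmetric games is to compare them with a potential game [8], [9]. Symmetrizing the weights charges the error to the core players, in proportion to the size of their asymmetric weights. Our bound leaves no error in the core and does not depend on the size of its weights. When all cycles of the core are reversible, the core has a weighted potential, as in [10, Theorem 3.2] and [11], and the bound follows easily. Kleer and Schäfer [12] show that a condition of this type characterizes the rules for splitting link payoffs that guarantee convergence of best responses in clustering games. Our contribution concerns cores for which it fails. There, Theorem 3 shows that in general no function of the action profile increases along the relevant improvement steps.

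The existence proof instead maximizes a function of the actions and of an auxiliary flow on the core. It borrows from the minimum cut description of potential maximizers in symmetric coordination problems [13] and from augmentation in networks with gains [14].

Section II presents the model. Section III constructs the two potentials that we need. Section IV contains the main results, and Section V discusses their limits.

**Notational conventions.** For a vector $x$ and a matrix $W$, we write $x_{\mathcal A}$ and $W_{\mathcal{AB}}$ for their restrictions to the indicated index sets. The transpose of $x$ is $x'$, and $\|x\|_1=\sum_i|x_i|$. The diagonal matrix with diagonal $\tau$ is $[\tau]$.

## II. Model

### A. Signed network games and approximate equilibria

A *network* $\mathcal G=(\mathcal V,\mathcal E,W)$ has a finite node set $\mathcal V$, a real weight matrix $W$ with zero diagonal, and link set $\mathcal E=\{(i,j):W_{ij}\ne0\}$. Put $w_i^{\mathcal A}=\sum_{j\in\mathcal A}|W_{ij}|$, and let $\mathcal G_{\mathcal A}$ be the subnetwork induced by $\mathcal A$.

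As in [1], the *signed network game* (SNG) on $\mathcal G$ with external field $h\in\mathbb R^{\mathcal V}$ has action profiles $x\in\{\pm1\}^{\mathcal V}$ and utilities
$$u_i(x)=x_i\Big(h_i+\sum_jW_{ij}x_j\Big).$$
Switching her action changes the utility of player $i$ by $-2u_i(x)$. Hence she is playing a best response if and only if $u_i(x)\ge0$.

A *BR-path* is a sequence of profiles in which, at each step, a single player with nonpositive utility switches. A set of profiles is *globally BR-reachable* if a BR-path leads to it from every profile. It is *BR-invariant* if no BR-path leaves it.

A network is *unsigned* if $W\ge0$. It is *structurally balanced* if $[\tau]W[\tau]\ge0$ for some sign vector $\tau$. The *gauge transformation*
$$(W,h,x)\mapsto([\tau]W[\tau],[\tau]h,[\tau]x)$$
preserves all utilities. We use the following known fact [1, Proposition 3]: on a structurally balanced network, for every field, the set of Nash equilibria is nonempty and globally BR-reachable.

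Throughout, $\mathcal V$ is partitioned into a *core* $\mathcal R$, with $\mathcal G_{\mathcal R}$ structurally balanced, and a *periphery* $\mathcal S$. We write $x=(y,z)$ with $y=x_{\mathcal R}$ and $z=x_{\mathcal S}$. We say that $\mathcal G$ is *undirected outside $\mathcal R$* if $W_{sj}=W_{js}$ for all $s\in\mathcal S$ and $j\in\mathcal V$. The signs of these weights are arbitrary.

The cohesiveness assumption of [1] is that $w_i^{\mathcal R}+\tau_ih_i\ge w_i^{\mathcal S}$ for all $i\in\mathcal R$, where $\tau$ makes the core unsigned. We do not impose it.

**Definition 1.** For $\theta\ge0$, a profile $x$ is a *$\theta$-equilibrium* if
$$u_i(x)\ge0\quad\forall i\in\mathcal R,\qquad u_s(x)\ge-\theta w_s^{\mathcal R}\quad\forall s\in\mathcal S.\tag{1}$$
The set of these profiles is $\mathcal N_\theta$. A *$\theta$-improvement* is a switch by one player who violates (1).

Thus $\mathcal N_0$ is the set of pure Nash equilibria. For every $\theta$, only peripheral players with links to the core are granted a tolerance. It can be read as a switching cost $2\theta w_s^{\mathcal R}$. The value $\theta=1$ is the trivial benchmark, since it allows the periphery to ignore the core.

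### B. Path asymmetry

A *path* is a sequence $\gamma=(i_0,\dots,i_l)$ of distinct nodes, with $l\ge0$, such that each $(i_{r-1},i_r)$ is a link. Its forward and backward products are
$$\pi^+(\gamma)=\prod_{r=1}^l|W_{i_{r-1}i_r}|,\qquad \pi^-(\gamma)=\prod_{r=1}^l|W_{i_ri_{r-1}}|.$$
A *cycle* is defined in the same way, except that $i_l=i_0$ and $l\ge3$. It is *reversible* if its two products are equal, and *irreversible* otherwise.

**Definition 2.** The *path asymmetry* of a network $\mathcal H$ is
$$\kappa(\mathcal H)=\max_\gamma\frac{|\pi^+(\gamma)-\pi^-(\gamma)|}{\pi^+(\gamma)+\pi^-(\gamma)},$$
where $\gamma$ ranges over its paths. For an empty core we set $\kappa=0$.

Equivalently, $\kappa$ is the least number such that every path satisfies
$$(1-\kappa)\pi^-(\gamma)\le(1+\kappa)\pi^+(\gamma),\qquad(1-\kappa)\pi^+(\gamma)\le(1+\kappa)\pi^-(\gamma).\tag{2}$$
We have $\kappa<1$ if and only if the reverse of every link is a link. A structurally balanced network has $\kappa=0$ if and only if it is undirected.

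**Definition 3.** A *rescaling* of a network replaces each $W_{ij}$ by $\lambda_{ij}W_{ij}$, where $\lambda_{ij}=\lambda_{ji}>0$. An *extension* of a network $\mathcal H$ with node set $\mathcal R$ is a network $\mathcal G$ that is undirected outside $\mathcal R$ and whose core $\mathcal G_{\mathcal R}$ is a rescaling of $\mathcal H$.

A rescaling changes the intensity of each pairwise interaction and keeps the ratio between the stakes of its two players. It preserves structural balance, path asymmetry, and reversibility of cycles.

**Example 1.** Let $\mathcal R=\{1,2\}$, $\mathcal S=\{3\}$, $0<\eta<1$, and $h=(0,0,h_3)$, with
$$W_{12}=2+\eta,\quad W_{21}=1-\eta,\quad W_{13}=W_{31}=-2,\quad W_{23}=W_{32}=1.$$
The core is unsigned, with $\kappa=(1+2\eta)/3$. The unique best response of player 2 is $x_3$, and that of player 1 is $x_2$. When both best respond, $u_3=h_3x_3-1$. Hence there is no Nash equilibrium for $|h_3|<1$. For $h_3=0$, a $\theta$-equilibrium exists if and only if $\theta\ge1/3$.

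## III. Preliminary results

### A. Cores with reversible cycles

We begin with the case covered by the weighted potential argument of [10], [11]. The first lemma is Kolmogorov's cycle criterion with a normalization. Its proof is in the Appendix.

**Lemma 1.** Let $\mathcal H$ be structurally balanced, with $\kappa=\kappa(\mathcal H)<1$ and all cycles reversible. Then there are numbers $d_i\in[1-\kappa,1+\kappa]$ such that $d_iW_{ij}=d_jW_{ji}$ for all $i,j$.

**Proposition 1.** Let $\mathcal G$ be undirected outside $\mathcal R$, and let $\mathcal G_{\mathcal R}$ satisfy the assumptions of Lemma 1. For every field and every $\theta\ge\kappa(\mathcal G_{\mathcal R})$, every sequence of $\theta$-improvements is finite.

*Proof.* Consider
$$Q(y,z)=\sum_{i\in\mathcal R}d_iy_i\Big(h_i+\tfrac12\sum_{j\in\mathcal R}W_{ij}y_j+\sum_{s\in\mathcal S}W_{is}z_s\Big)+h_{\mathcal S}'z+\tfrac12z'W_{\mathcal{SS}}z.$$
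A switch by $i\in\mathcal R$ changes $Q$ by $-2d_iu_i$. A switch by $s\in\mathcal S$ changes it by
$$-2u_s-2z_s\sum_{i\in\mathcal R}(d_i-1)W_{is}y_i\ \ge\ -2\big(u_s+\kappa w_s^{\mathcal R}\big).$$
Thus every $\theta$-improvement strictly increases $Q$. ∎

### B. Arbitrary structurally balanced cores

If the core has an irreversible cycle, the numbers $d_i$ do not exist. We replace them by a flow that lets neighbors who play the same action transfer utility to one another.

Let $\mathcal H=(\mathcal R,\mathcal E,W)$ be unsigned, with $\kappa=\kappa(\mathcal H)<1$. Let $\Omega$ be the set of pairs $(y,\varphi)$, with $y\in\{\pm1\}^{\mathcal R}$ and $\varphi\in[-1,1]^{\mathcal E}$, such that for every link $(i,j)$
$$\varphi_{ij}=-\varphi_{ji},\qquad\text{and}\qquad\varphi_{ij}=y_j\ \text{ if }y_i\ne y_j.\tag{3}$$
This set is nonempty and compact. For a field $f\in\mathbb R^{\mathcal R}$, define the *virtual utilities*
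$$v_i=y_i\Big(f_i+\sum_{j:(i,j)\in\mathcal E}W_{ij}\varphi_{ij}\Big).$$
By (3), $y_i\varphi_{ij}\le y_iy_j$ on every link. Therefore the true utilities in the SNG on $\mathcal H$ with field $f$ satisfy
$$u_i(y)\ge v_i.\tag{4}$$
Finally, put
$$F(y,\varphi;f)=\sum_{i\in\mathcal R}\psi(v_i),\qquad\psi(\xi)=\xi-\kappa|\xi|.$$

**Lemma 2.** For every $f$, the function $F(\cdot,\cdot\,;f)$ has a maximizer in $\Omega$ at which all virtual utilities are nonnegative.

*Proof.* Among the maximizers, choose $(y,\varphi)$ minimizing the total deficit $D=\sum_k\max\{-v_k,0\}$. This is possible by compactness.

Suppose that $v_i<0$ for some $i$. Changing the signs of $y$, $\varphi$, and $f$ preserves $\Omega$ and all virtual utilities, so we may assume that $y_i=+1$.

Call a link $(k,j)$ *open* if $y_k=y_j=+1$ and $\varphi_{kj}<1$. Let $\mathcal A$ consist of $i$ and all nodes reachable from $i$ along open links.

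*Case 1: some node of $\mathcal A$ has positive virtual utility.* Take a path $\gamma=(i_0,\dots,i_l)$ of open links with $i_0=i$ and $v_{i_l}>0$. For $\delta>0$, set
$$\delta_1=\frac{\delta}{W_{i_0i_1}},\qquad\delta_{r+1}=\delta_r\frac{W_{i_ri_{r-1}}}{W_{i_ri_{r+1}}}\quad(1\le r<l).$$
For each $r$, increase $\varphi_{i_{r-1}i_r}$ by $\delta_r$ and decrease $\varphi_{i_ri_{r-1}}$ by $\delta_r$. Since the links are open, the new pair belongs to $\Omega$ when $\delta$ is small.

At an interior node $i_r$, the virtual utility changes by $W_{i_ri_{r+1}}\delta_{r+1}-W_{i_ri_{r-1}}\delta_r=0$. So only two virtual utilities change: $v_i$ increases by $\delta$, and $v_{i_l}$ decreases by
$$W_{i_li_{l-1}}\delta_l=\delta\,\frac{\pi^-(\gamma)}{\pi^+(\gamma)}.$$
For small $\delta$, both keep their signs. Hence $F$ changes by
$$\delta\Big[(1+\kappa)-(1-\kappa)\frac{\pi^-(\gamma)}{\pi^+(\gamma)}\Big],$$
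which is nonnegative by (2), while $D$ decreases by $\delta$. This contradicts the choice of $(y,\varphi)$.

*Case 2: $v_k\le0$ for all $k\in\mathcal A$.* Let $\tilde y$ be obtained from $y$ by switching every node of $\mathcal A$ to $-1$. We claim that $(\tilde y,\varphi)\in\Omega$.

By antisymmetry, it suffices to show that $\varphi_{kj}=1$ on every link with $\tilde y_k=-1$ and $\tilde y_j=+1$. On such a link, $j\notin\mathcal A$ and $y_j=+1$. If $k\notin\mathcal A$, then $y_k=-1$, and (3) gives $\varphi_{kj}=1$. If $k\in\mathcal A$, the link is not open, because $j\notin\mathcal A$. So again $\varphi_{kj}=1$.

Passing to $(\tilde y,\varphi)$ reverses the sign of $v_k$ on $\mathcal A$ and leaves the other virtual utilities unchanged. Since $\psi(-\xi)-\psi(\xi)=-2\xi$, the function $F$ increases by $-2\sum_{k\in\mathcal A}v_k\ge-2v_i>0$. This contradicts maximality. ∎

In an undirected game, the maximum of the potential is a convex function of the field, and a maximizing equilibrium is a subgradient of it. The next result extends this property to every structurally balanced network, with error $\kappa$.

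**Proposition 2.** Let $\mathcal H$ be structurally balanced, with node set $\mathcal R$ and $\kappa=\kappa(\mathcal H)$. There are a function $\Psi:\mathbb R^{\mathcal R}\to\mathbb R$ and, for each $f$, a Nash equilibrium $y(f)$ of the SNG on $\mathcal H$ with field $f$, such that
$$\Psi(g)\ge\Psi(f)+y(f)'(g-f)-\kappa\|g-f\|_1\qquad\forall f,g.\tag{5}$$

*Proof.* If $\kappa=1$, take $\Psi=0$ and any Nash equilibrium $y(f)$.

Suppose that $\kappa<1$. Gauge transformations preserve $\kappa$, scalar products, and $\|\cdot\|_1$, so we may assume that $\mathcal H$ is unsigned. Let $\Psi(f)=\max_\Omega F(\cdot,\cdot\,;f)$, and let $(y(f),\varphi)$ be a maximizer given by Lemma 2. By (4), $y(f)$ is a Nash equilibrium.

The triangle inequality gives $\psi(\xi+\zeta)\ge\psi(\xi)+\zeta-\kappa|\zeta|$. Since $\Omega$ does not depend on the field,
$$\Psi(g)\ge F(y(f),\varphi;g)=\sum_i\psi\big(v_i+y_i(f)(g_i-f_i)\big),$$
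where $v_i$ is evaluated at $f$. Applying the inequality to each term proves (5). ∎

## IV. Main results

### A. Existence of equilibria

The first theorem assumes only structural balance of the core. With $\kappa=\kappa(\mathcal G_{\mathcal R})$, define for $s\in\mathcal S$
$$\varepsilon_s=\kappa\sum_{i\in\mathcal R}|W_{is}|+\sum_{i\in\mathcal R}|W_{si}-W_{is}|+\frac12\sum_{t\in\mathcal S}|W_{st}-W_{ts}|.\tag{6}$$
If $\mathcal G$ is undirected outside $\mathcal R$, then $\varepsilon_s=\kappa w_s^{\mathcal R}$.

**Theorem 1.** Let $\mathcal G_{\mathcal R}$ be structurally balanced. For every external field, there is a profile $x$ such that
$$u_i(x)\ge0\quad\forall i\in\mathcal R,\qquad u_s(x)\ge-\varepsilon_s\quad\forall s\in\mathcal S.$$
In particular, if $\mathcal G$ is undirected outside $\mathcal R$, then $\mathcal N_\kappa\ne\emptyset$.

*Proof.* Apply Proposition 2 to $\mathcal G_{\mathcal R}$. When the periphery plays $z$, the core faces the field $f(z)=h_{\mathcal R}+W_{\mathcal{RS}}z$. Let $z$ be any maximizer of
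$$\Phi(z)=h_{\mathcal S}'z+\tfrac12z'W_{\mathcal{SS}}z+\Psi(f(z))\tag{7}$$
over $\{\pm1\}^{\mathcal S}$. Put $y=y(f(z))$ and $x=(y,z)$. Every core player is then playing a best response.

Fix $s\in\mathcal S$, and let $\tilde z$ be obtained from $z$ by switching $s$. Define
$$\tilde u_s=z_s\Big(h_s+\tfrac12\sum_{t\in\mathcal S}(W_{st}+W_{ts})z_t+\sum_{i\in\mathcal R}W_{is}y_i\Big).$$
Since $f_i(\tilde z)-f_i(z)=-2W_{is}z_s$, inequality (5) gives
$$0\ge\Phi(\tilde z)-\Phi(z)\ge-2\tilde u_s-2\kappa\sum_{i\in\mathcal R}|W_{is}|.$$
Thus $\tilde u_s\ge-\kappa\sum_{i\in\mathcal R}|W_{is}|$. Finally, $|u_s(x)-\tilde u_s|$ is at most the sum of the last two terms in (6). ∎

**Remark 1.** For $\mathcal S=\emptyset$, Theorem 1 is the existence result for structurally balanced networks. For $\mathcal R=\emptyset$, it is the bound obtained by symmetrizing $W$, which includes existence on undirected networks. In general, $x$ is an exact Nash equilibrium after each peripheral field $h_s$ is replaced by $h_s+\varepsilon_sx_s$. No intervention in the core is needed.

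We next show that $\kappa$ cannot be improved for any core.

**Theorem 2.** Let $\mathcal H$ be structurally balanced and let $\theta\ge0$. Then $\mathcal N_\theta\ne\emptyset$ for every extension of $\mathcal H$ and every field if and only if $\theta\ge\kappa(\mathcal H)$. If $\theta<\kappa(\mathcal H)$, there is a counterexample with one peripheral player and zero field.

*Proof.* Sufficiency follows from Theorem 1, since rescalings preserve $\kappa$.

Let $\theta<\kappa$. After a gauge transformation, we may assume that $\mathcal H$ is unsigned. Choose a path $\gamma=(i_0,\dots,i_l)$ attaining $\kappa$, so that $l\ge1$. If $\pi^-(\gamma)>\pi^+(\gamma)$, its reverse is also a path, so we may assume that $\pi^+(\gamma)>\pi^-(\gamma)$. Write $a_r=W_{i_{r-1}i_r}>0$ and $b_r=W_{i_ri_{r-1}}\ge0$.

For $\eta>0$, define positive numbers $\lambda_1,\dots,\lambda_l$ and $c$ by
$$\lambda_1a_1=1+\eta,\qquad\lambda_{r+1}a_{r+1}=\lambda_rb_r+\eta\quad(1\le r<l),\qquad c=\lambda_lb_l+\eta.$$
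Rescale the pair $\{i_{r-1},i_r\}$ by $\lambda_r$. Rescale all other pairs so that their total weight out of each node is less than $\eta$. Add one player $s$, joined symmetrically to $i_0$ with weight $-1$ and to $i_l$ with weight $c$. Set $h=0$.

Each node of $\gamma$ now has one link that outweighs all its other links together. The unique best response of $i_l$ is $x_s$, and for $r<l$ that of $i_r$ is $x_{i_{r+1}}$. Hence, whenever the core best responds, $x_{i_0}=x_{i_l}=x_s$ and
$$-\frac{u_s(x)}{w_s^{\mathcal R}}=\frac{1-c}{1+c}.$$
As $\eta\to0$, we have $c\to\pi^-(\gamma)/\pi^+(\gamma)$, so this ratio tends to $\kappa$. For small $\eta$ it exceeds $\theta$, and then $\mathcal N_\theta=\emptyset$. ∎

Theorem 1 also yields exact equilibria in two situations.

**Corollary 1.** Let $\mathcal G_{\mathcal R}$ be structurally balanced. Suppose that $h_s$ and $W_{sj}$ are integers and that $\varepsilon_s<1$, for all $s\in\mathcal S$ and $j\in\mathcal V$. Then the SNG has a pure Nash equilibrium.

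*Proof.* At the profile given by Theorem 1, each peripheral utility is an integer greater than $-1$. ∎

**Corollary 2.** Let $\mathcal G_{\mathcal R}$ be structurally balanced and fix $h_{\mathcal R}$. If the fields $h_s$, $s\in\mathcal S$, are independent with densities bounded by $M$, then
$$\mathbb P(\mathcal N_0=\emptyset)\le2M\sum_{s\in\mathcal S}\varepsilon_s.$$

*Proof.* We use the threshold argument of the isolation lemma [15]. Fix $s$, and let $m_\pm$ be the maximum of $\Phi(z)-h_sz_s$ subject to $z_s=\pm1$. The number $\bar h_s=(m_--m_+)/2$ does not depend on $h_s$.

Let $z$ maximize (7). Then $z_s(h_s-\bar h_s)\ge0$. Moreover, $z$ remains a maximizer if $h_s$ alone is replaced by $\bar h_s$, because the two constrained maxima of $\Phi$ then coincide. This replacement does not affect $y(f(z))$.

By the proof of Theorem 1, the utility of $s$ at $x=(y(f(z)),z)$ is at least $-\varepsilon_s$ for the modified field. For the original field, it follows that
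$$u_s(x)\ge|h_s-\bar h_s|-\varepsilon_s.$$
So $x$ is a Nash equilibrium unless $|h_s-\bar h_s|<\varepsilon_s$ for some $s$. Conditionally on the other fields, that event has probability at most $2M\varepsilon_s$. A union bound completes the proof. ∎

In Example 1, $\varepsilon_3=1+2\eta$ and there is no equilibrium for $h_3\in(-1,1)$. Letting $\eta\to0$ shows that neither the constant $1$ in Corollary 1 nor the constant $2$ in Corollary 2 can be improved.

**Example 2.** Take any undirected structurally balanced core, with arbitrary real weights and fields, and multiply the weight of one directed link by $\rho>1$. Then $\kappa=(\rho-1)/(\rho+1)$, however many cycles contain that link.

Attach any periphery with symmetric integer weights and integer fields such that $w_s^{\mathcal R}\le3$ for all $s$. A core player may have any number of peripheral neighbors, so the core can be arbitrarily far from cohesive. Corollary 1 gives a pure Nash equilibrium whenever $\rho<2$. Example 1 shows that existence can fail for every $\rho>2$.

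### B. Reachability of equilibria

The equilibrium $y(f)$ in Proposition 2 is selected by a global optimization. We now ask whether best responses can achieve the same tolerance.

**Theorem 3.** Let $\mathcal H$ be structurally balanced, with $\kappa=\kappa(\mathcal H)<1$. For $\theta\ge0$, consider the property that $\mathcal N_\theta$ is globally BR-reachable for every extension of $\mathcal H$ and every field.

(i) If all cycles of $\mathcal H$ are reversible, the property holds if and only if $\theta\ge\kappa$.

(ii) If $\mathcal H$ has an irreversible cycle of length $m\ge5$, the property holds if and only if $\theta\ge1$. For every $\theta<1$, there is a counterexample with $m$ peripheral players, zero field, a cohesive core, and a pure Nash equilibrium.

*Proof.* (i) Every $\theta$-improvement is a step of a BR-path. Sufficiency therefore follows from Proposition 1, and necessity from Theorem 2.

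(ii) Let $\theta\ge1$. Bring the core to an equilibrium by a BR-path, keeping $z$ fixed. If a peripheral player violates (1), let her switch, and repeat. Before such a switch we have $u_s<-w_s^{\mathcal R}$, so
$$z_s\Big(h_s+\sum_{t\in\mathcal S}W_{st}z_t\Big)<0.$$
The switch thus strictly increases $h_{\mathcal S}'z+\frac12z'W_{\mathcal{SS}}z$, and the procedure ends in $\mathcal N_\theta$.

Now let $\theta<1$. We may assume that $\mathcal H$ is unsigned. We construct a trap in which two arcs with opposite actions travel around the cycle, while weak peripheral links prevent either arc from disappearing. The mechanism is modeled on handshakes in asynchronous circuits [16].

*The network.* Label the cycle by $\mathbb Z_m$, in the direction for which
$$\rho=\Big(\prod_k\frac{W_{k,k-1}}{W_{k,k+1}}\Big)^{1/m}>1.$$
Rescale the pair $\{k-1,k\}$ by $\lambda_k$, where $\lambda_0=1$ and $\lambda_{k+1}=\lambda_kW_{k,k-1}/(\rho W_{k,k+1})$. The definition of $\rho$ makes this recursion consistent around the cycle. Node $k$ now has a weight $q_k>0$ on $k+1$ and the weight $p_k=\rho q_k$ on $k-1$.

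Put $b_k=p_k-q_k>0$, and choose $a>0$ so small that
$$a<q_k,\qquad b_k-a>\theta(b_k+a)\qquad\forall k.\tag{8}$$
Rescale all other pairs so that their total weight out of each node is less than $a$. For each $k$, add a player $s_k$ with action $z_k$. Join her symmetrically to $k$ with weight $b_k$ and to $k-2$ with weight $-a$. Set $h=0$.

The core is cohesive, because $p_k+q_k>b_k+a$ and nodes off the cycle have no peripheral links. The all-$(+1)$ profile is a Nash equilibrium, because $b_k>a$.

The utility of cycle node $k$ differs by less than $a$ from
$$\hat u_k=y_k\big(p_ky_{k-1}+q_ky_{k+1}+b_kz_k-az_{k+2}\big).$$
In particular, it has the same strict sign as $\hat u_k$ whenever $|\hat u_k|\ge a$.

*The trap.* An *arc* is a set of consecutive cycle nodes, listed in increasing cyclic order. Let $\mathcal T$ be the set of profiles with the following two properties:

- The cycle consists of two arcs, each with at least two nodes, one playing $+1$ and the other $-1$.
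- If $k$ is one of the first two nodes of either arc, then $z_k=y_k$.

The set $\mathcal T$ is nonempty. We show that it is BR-invariant by examining each kind of player at a profile in $\mathcal T$.

1. Switches of core players off the cycle do not affect membership in $\mathcal T$.

2. If $z_k=y_k$, then $u_{s_k}\ge b_k-a>0$. Otherwise, by (8),
$$u_{s_k}\le-(b_k-a)<-\theta w_{s_k}^{\mathcal R}.\tag{9}$$
Thus $s_k$ can switch only to the action $y_k$, and this preserves $\mathcal T$.

3. If $k$ is neither first nor last in its arc, then $\hat u_k\ge p_k+q_k-b_k-a=2q_k-a>a$. So $k$ cannot switch.

4. If $k$ is last in its arc, then $k+2$ is second in the other arc, and $z_{k+2}=-y_k$. Hence $\hat u_k\ge p_k-q_k-b_k+a=a$, and $k$ cannot switch.

5. If $k$ is first in its arc, then $z_k=y_k$ and
$$\hat u_k=-p_k+q_k+b_k-ay_kz_{k+2}=-ay_kz_{k+2}.\tag{10}$$
So $k$ can switch only if $z_{k+2}=y_k$. This is impossible if its arc has two nodes, since $k+2$ is then first in the other arc. If the arc has at least three nodes and $k$ switches, it becomes the last node of the other arc. The shortened arc starts with $k+1$ and $k+2$, and we have $z_{k+1}=y_{k+1}$ and $z_{k+2}=y_{k+2}$. The new profile therefore belongs to $\mathcal T$.

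It remains to show that $\mathcal T\cap\mathcal N_\theta=\emptyset$. Since $m\ge5$, at any profile in $\mathcal T$ one arc has at least three nodes. Let $k$ be its first node, so that $y_{k+2}=y_k$. If $z_{k+2}=y_k$, then $u_k<0$ by (10). Otherwise $s_{k+2}$ violates (1), by (9). Hence no BR-path leads from $\mathcal T$ to $\mathcal N_\theta$. ∎

**Example 3.** Let the core be a five-cycle with $W_{k,k-1}=\rho\ge1$ and $W_{k,k+1}=1$. Over its extensions, the least tolerance for existence is
$$\kappa=\frac{\rho^4-1}{\rho^4+1},$$
which tends to $0$ as $\rho\to1$. The least tolerance for global reachability is $0$ at $\rho=1$ and is $1$ for every $\rho>1$. For this core, the trap requires no rescaling.

**Remark 2.** The set $\mathcal T$ contains an infinite sequence of $\theta$-improvements. So, for these games, no function of the action profile increases strictly along all $\theta$-improvements. The method of Proposition 1 therefore cannot give any uniform tolerance below $1$ for the cores in Theorem 3(ii), whereas Theorem 1 gives $\kappa$.

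## V. Concluding remarks

For networks that are undirected outside a structurally balanced core, we have determined the tolerance needed for existence without cohesiveness, uniformly over peripheries, fields, and core intensities. It equals the path asymmetry of the core. Irreversible cycles add nothing to it beyond the simple paths they contain, but a single one of length at least five raises the tolerance needed for reachability to the trivial value $1$.

The results have three limits. First, optimality is over rescalings of the core. For one fixed weight matrix the best constant may be smaller, and we have not determined it. This matters for cores with many asymmetric links, where $\kappa$ can be close to $1$, and for cores with a one-way link, where $\kappa=1$. Second, Theorem 3 leaves open the cores that have irreversible cycles only of length three or four. Third, the existence proof uses a global maximization, and we do not claim an efficient algorithm.

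## Appendix: Proof of Lemma 1

Since $\kappa<1$, every link has a reverse, and structural balance gives the two the same sign. In each connected component, choose a spanning tree and positive numbers $d_i$ satisfying $d_iW_{ij}=d_jW_{ji}$ on its edges. Every other edge closes a cycle with the tree, and reversibility of that cycle gives the same identity for it.

For a path $\gamma$ from $i$ to $j$, we then have
$$\frac{d_j}{d_i}=\frac{\pi^+(\gamma)}{\pi^-(\gamma)}\le\frac{1+\kappa}{1-\kappa}$$
by (2). Normalize each component so that its smallest $d_i$ equals $1-\kappa$. Its largest is then at most $1+\kappa$. ∎
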